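# Learning without distributional inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binnendyk, Carmosino, Kolokolova, Ramyaa and Sabin (2022) learn $\mathsf{AC}^0[p]$ with membership queries over any distribution whose sampler is known, lies in $\mathsf{AC}^0[p]$, and has an efficient distributional inverter. We study what can be learned when no inverter is supplied. The lower bounds below assume subexponential hardness of low-noise Learning Parity with Noise (LPN).

- The inverter cannot be dropped. Query-learning $\mathsf{AC}^0[p]$ takes time $2^{n^{\Omega(1)}}$ even when the learner is given the sampler, each output symbol reads three independent seeds, and each seed is read three times.
- For samplers that are local on a bounded-degree graph, quasipolynomial-time learning is possible exactly when the graph has polylogarithmic treewidth.
- At bounded treewidth, the sampler need not be known. Unconditionally, one quasipolynomial-time algorithm learns $\mathsf{AC}^0[p]$ over all such sources, and over every unknown hidden Markov model with polylogarithmically many states.

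## 1 Introduction

Natural circuit lower bounds yield learning algorithms. Carmosino et al. (2016) used this principle to learn $\mathsf{AC}^0[p]$, the class of constant-depth circuits with AND, OR, NOT and $\mathrm{MOD}_p$ gates for a prime $p$. Their algorithm makes membership queries and runs in quasipolynomial time. Its accuracy is measured over the uniform distribution.

Binnendyk et al. (2022) asked how far the principle extends to other distributions. For general circuits it extends to every efficiently samplable one, because a natural property against general circuits also inverts the sampler. For $\mathsf{AC}^0[p]$, where natural properties are known to exist, they reached product distributions. They asked which other distributions can be handled, and whether one learner can work without knowing the distribution.

One might hope that $\mathsf{AC}^0[p]$ is learnable over everything that $\mathsf{AC}^0[p]$ can sample. Our main theorem shows that learning already fails when each variable is dependent on only a constant number of others.

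In a *$G$-local source*, the vertices and edges of a graph $G$ hold independent seeds, and each vertex outputs a function of the seeds it touches. Product distributions are the case with no edges. A *white-box* learner is given the full description of the source, as well as membership queries.

**Theorem 1.** *Assume subexponential LPN over $\mathbb F_p$. There are constants $d,c,\gamma>0$ such that, for large $n$, white-box learning of depth-$d$, size-$n^c$ $\mathsf{AC}^0[p]$ circuits to error $1/(100p)$ over local sources on the $n$-vertex square grid requires time $2^{n^\gamma}$. This holds even if each output symbol is an $\mathbb F_p$-linear function of at most three seeds, and each seed enters at most three output symbols.*

The hard source is a random codeword of a public linear code, with independent noise on some coordinates. For $p=2$ it is sampled exactly in $\mathsf{AC}^0$ from fair coins. For every $p$, the composition of target and sampler can be learned in quasipolynomial time, so the only step of indirect learning that fails is inversion.

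Among local sources, grid minors are the only obstruction.

**Theorem 2.** *Let $G$ be a bounded-degree graph with $n$ vertices and treewidth $w$.*

1. *Size-$s$ $\mathsf{AC}^0[p]$ circuits are white-box learnable to error $\varepsilon$ over $G$-local sources in time $2^{O(w)}\exp(\log^{O(1)}(ns/\varepsilon))$.*
2. *Assume subexponential LPN over $\mathbb F_p$. For some constant $\gamma>0$ and all large $w$, the task requires time $2^{w^\gamma}/n$, already for a fixed depth, a fixed polynomial size and $\varepsilon=1/(100p)$.*

On the easy side we can also remove knowledge of the sampler. Let $\mathcal T$ be a binary tree whose leaves are the coordinates of $\{0,1\}^n$. For a node $u$, write $x_u$ for the coordinates below $u$ and $x_{-u}$ for the others. A distribution $\mu$ has *$\mathcal T$-rank at most $W$* if the real matrix $\mu(x_u,x_{-u})$ has rank at most $W$ for every internal node $u$.

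**Theorem 3.** *For each prime $p$ and depth $d$, one algorithm does the following. Given $\mathcal T,W,s,\varepsilon$, samples from an unknown $\mu$ of $\mathcal T$-rank at most $W$, and membership queries to a depth-$d$, size-$s$ $\mathsf{AC}^0[p]$ circuit, it learns the circuit to error $\varepsilon$ over $\mu$ in time $\exp((W\log(ns/\varepsilon))^{O(1)})$.*

This is unconditional. It covers time-varying hidden Markov models with $W$ states, with no mixing or non-degeneracy condition. It also covers unknown local sources on a given graph of bounded treewidth. Learning to evaluate the probabilities of such a distribution is as hard as noisy parity, even for two-state models (Kearns et al., 1994).

A minor-closed graph class either has bounded treewidth or contains every grid. For its members of degree at most a fixed $\Delta\ge4$, we therefore get a dichotomy under LPN. Either one quasipolynomial-time learner handles all unknown local sources, or known sources already require time $2^{n^{\Omega(1)}}$.

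### 1.1 Our Approach

**(1) Hardness.** Queries are usually neutralized by signing the examples. That fails here, because the learner holds the sampler. Non-malleable encryption is also unavailable, since it cannot have constant input locality (Applebaum, Ishai and Kushilevitz, 2007).

However, a learner loses its oracle before it sees the test point. It therefore suffices to build a trapdoor function that stays one-way after temporary access to an inversion oracle. We build one that is *linear in independent seeds* and whose trapdoor inversion lies in $\mathsf{AC}^0[p]$. Linearity then lets us lay it out on a grid.

We start from the double-trapdoor scheme of Kiltz, Masny and Pietrzak (2014). That scheme multiplies its secret by a tag, which destroys linearity. Our new step is to write the secret as the block sums of a long sparse vector, and to use the *support* of that vector as the tag. The security proof disables the trapdoors on part of the challenge's support. Earlier queries meet that part in so few places that exhaustive search answers them.

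**(2) Unknown sources.** We maintain an explicit, invertible model $\nu$ and learn the target over $\nu$. If the hypothesis is bad over $\mu$, its error set distinguishes $\mu$ from $\nu$, and membership queries let us test for that set. We use the test to improve the model. The rank bound lets us shrink the model to a fixed size after each improvement. The final model may be statistically far from $\mu$.

### 1.2 Related Work

**Natural properties and learning.** Indirect learning goes back to Furst, Jackson and Smith (1991). Goldberg and Kabanets (2023) learn general circuits over samplable distributions, assuming that Kolmogorov-complexity problems are easy on average. Goldberg, Nanashima and Oliveira (2026) survey the area. Karchmer (2024) observes that, under lattice assumptions, natural proofs for depth-two majority circuits do not give distribution-free learning from random examples. Theorem 1 allows queries and a known local sampler.

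**Hardness with queries.** Angluin and Kharitonov (1991) introduced both the signature and the chosen-ciphertext methods. Neither gives a public local sampler. Kharitonov (1993) proved conditional quasipolynomial lower bounds for $\mathsf{AC}^0$ over the uniform distribution.

From Kiltz et al. we take the shape of the ciphertext, the two trapdoors and Lemma 4. The leakage argument in that lemma follows Alperin-Sheriff and Peikert (2012). Our grid layout is the encoding of linear maps due to Applebaum, Ishai and Kushilevitz (2007, 2010).

**Correlated distributions.** Chandrasekaran et al. (2026) and Feng et al. (2026) learn $\mathsf{AC}^0$ over graphical models with suitable mixing or local samplers. They use real low-degree approximation, which fails for modular gates. Blanc et al. (2025) lift learners to unknown distributions with shallow decision-tree or subcube decompositions. Liu and Moitra (2024) learn low-rank distributions using conditional queries to the distribution, which we do not have.

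Lemma 11 is the next-bit argument of Yao (1982), used to improve generative models by Alvarez-Melis, Garg and Kalai (2022) and Cao and Vempala (2025). Lemma 10 resembles the merging of value vectors in planning under partial observation.

## 2 Preliminaries

Fix a prime $p$ and put $\mathbb F=\mathbb F_p$. The number of nonzero entries of a vector $e$ is $|e|$. Symbols are written in binary, with unused bit patterns read as zero. Every $\mathbb F$-linear map has polynomial-size $\mathsf{AC}^0[p]$ circuits of a fixed depth.

### 2.1 Local Sources

Fix a degree bound $\Delta$ and an alphabet of constant size $q\ge p^2$. A $G$-local source assigns an independent seed in this alphabet to each vertex and edge. Seeds may have arbitrary rational laws of polynomial bit length. Each vertex outputs one letter, determined by its own seed and those of its incident edges. The description of the source lists these laws and functions. Implicit constants may depend on $p,\Delta,q$ and the circuit depth.

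### 2.2 Learning Model

A learner receives samples from $\mu$ and membership queries to $f$. With probability at least $2/3$, it must output a circuit $h$ with $\Pr_{x\sim\mu}[h(x)\ne f(x)]\le\varepsilon$. The circuit may be randomized, but has no oracle for $f$. Confidence can be amplified by repetition and testing.

Our lower bounds also hold for non-uniform learners. Their advice may depend on $G$, while the source is part of their input.

We use three known results.

**Fact A** (Carmosino et al., 2016). Fixed-depth $\mathsf{AC}^0[p]$ circuits of size $s$ on $n$ inputs are query-learnable to error $\varepsilon$ over the uniform distribution in time $\exp(\log^{O(1)}(ns/\varepsilon))$.

**Fact B** (Binnendyk et al., 2022). Let $r$ be uniform, and suppose $(r,S(r))$ and $(I(S(r)),S(r))$ have statistical distance at most $\delta$. If $C$ has error $\varepsilon$ for $f\circ S$ over the uniform distribution, then $C\circ I$ has error at most $\varepsilon+\delta$ for $f$ over the law of $S(r)$.

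**Fact C** (approximate counting; Ajtai and Ben-Or, 1984). For every $\theta\ge1$, some polynomial-size $\mathsf{AC}^0$ circuit of absolute constant depth accepts all strings of weight at most $\theta$ and rejects all strings of weight above $2\theta$.

### 2.3 Noisy Parities

A draw from $\chi_\eta$ is *active* with probability $\eta$, in which case it is uniform in $\mathbb F$. Otherwise it is zero. Let $k$ range over powers of four, and set
$$m=2k,\qquad \eta=2^{-7}/\sqrt k .$$

**Assumption (subexponential LPN).** There is $\alpha\in(0,1)$ such that, for all large $k$, no circuit of size $2^{k^\alpha}$ distinguishes $(A,Av+e)$ from uniform with advantage $2^{-k^\alpha}$. Here $A\in\mathbb F^{m\times k}$ and $v\in\mathbb F^k$ are uniform, and $e\sim\chi_\eta^m$.

This is the noise regime used for public-key encryption by Alekhnovich (2003).

Put $t=\lceil k^{\alpha/2}\rceil$. A computation is *feasible* if it has circuits of size $2^{O(t\log k)}$. A quantity is *negligible* if it is $k^{-\omega(1)}$. We write $X\approx Y$ when every feasible test has negligible advantage.

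## 3 LPN $\implies$ Query-Learning Over Linear Sources Is Hard

We first show that LPN hides a sparse trapdoor even when one linear function of each row is revealed.

**Lemma 4.** *Let $M=\mathrm{poly}(k)$ and $T\sim\chi_\eta^{M\times m}$, and let $A$ and $U$ be uniform. For every fixed $e\in\mathbb F^m$,*
$$(A,TA,Te)\approx(A,U,Te).$$

*Proof.* By a hybrid over rows, it suffices to treat one row $\tau$.

First ignore $\tau e$. Take an LPN challenge $(A',y)$. Except with negligible probability, $A'$ has rank $k$. Choose $A$ uniformly among the rank-$k$ matrices in $\mathbb F^{m\times k}$ with $A'^{\top}A=0$. Then $A$ is statistically close to uniform. The row $y^\top A$ is uniform if $y$ is uniform, and equals $\tau A$ if $y=A'v+\tau^\top$. Hence $(A,\tau A)\approx(A,u)$.

Now fix $a\in\mathbb F$ and let $\pi_a=\Pr[\tau e=a]$. For a uniform row vector $g$, apply the map
$$(A,u)\mapsto(A+eg,\;u+ag).$$
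It preserves the uniform distribution. It sends $(A,\tau A)$ to $(\tilde A,\ \tau\tilde A+(a-\tau e)g)$, where $\tilde A,\tau,g$ are independent and $\tilde A$ is uniform. This is a mixture. With weight $\pi_a$ it is $(A,\tau A)$ conditioned on $\tau e=a$, and otherwise it is uniform.

So for every feasible test, $\pi_a$ times its advantage conditioned on $\tau e=a$ is negligible. Sum over the $p$ values of $a$. ∎

### 3.1 A Linear Trapdoor Function

Set
$$Q=4k^3,\quad N=kQ,\quad \rho=\frac1{4k^2},\quad R=k^2,\quad M=RN,\quad \zeta=2^{-7}.$$
View $z\in\mathbb F^N$ as $k$ *blocks* of length $Q$, and let $\Sigma z\in\mathbb F^k$ list the block sums. Let $\mathrm{Rep}\,z\in\mathbb F^M$ repeat each entry of $z$ in a *run* of length $R$.

A key is $K=(A,B_0,B_1)$, with $A\in\mathbb F^{m\times k}$ and $B_0,B_1\in\mathbb F^{M\times k}$. A *witness* is a tuple $\omega=(z,e,e_0,e_1)$. Writing $v=\Sigma z$, define
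$$L_K\omega=\big(Av+e,\ \ B_0v+\mathrm{Rep}\,z+e_0,\ \ B_1v+\mathrm{Rep}\,z+e_1\big).$$
This map is linear in $\omega$. Its value $(y,y_0,y_1)$, together with $z$, determines the rest of the witness.

An *honest key* has uniform $A$ and $B_b=T_bA$, for independent $T_0,T_1\sim\chi_\eta^{M\times m}$. An *honest witness* has independent parts $z\sim\chi_\rho^N$, $e\sim\chi_\eta^m$ and $e_0,e_1\sim\chi_\zeta^M$.

Fix once and for all a circuit $V$ that applies Fact C to the supports of:

- $z$, with $\theta=2k^2$;
- $e$, with $\theta=2\eta m$;
- each run of $e_0$ and $e_1$, with $\theta=2\zeta R$.

A witness is *valid* if it passes all these tests. Each threshold is $\Omega(\sqrt k)$ and at least twice the honest mean. By Chernoff bounds, an honest witness is valid except with negligible probability. Every valid witness satisfies
$$|z|\le4k^2,\qquad |e|\le4\eta m,\qquad \text{each run of }e_0,e_1\text{ has weight at most }R/32. \tag{1}$$

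Let $\mathrm{Dec}_K(c)$ be $\Sigma z$ for the lexicographically first valid witness with $L_K\omega=c$, and $\bot$ if there is none. This definition makes no reference to a trapdoor.

Call $T$ *good* if, for every $e$ with $|e|\le4\eta m$, each run of $Te$ has weight at most $R/16$.

**Lemma 5.** *A matrix $T\sim\chi_\eta^{M\times m}$ is good except with negligible probability. If $B_0=T_0A$ and $T_0$ is good, then every $c$ has at most one valid witness, and $\mathrm{Dec}_K$ has $\mathsf{AC}^0[p]$ circuits of fixed depth and size $\mathrm{poly}(k)$.*

*Proof.* Fix $e$ with $|e|\le4\eta m$. The entries of $Te$ are independent, and each is nonzero with probability at most $4\eta^2m=2^{-11}$. A given run therefore has weight above $R/16$ with probability $2^{-\Omega(k^2)}$. A union bound over the at most $Np^m=2^{O(k)}$ choices of run and $e$ proves the first claim.

For any valid witness of $c=(y,y_0,y_1)$,
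$$y_0-T_0y=\mathrm{Rep}\,z+e_0-T_0e.$$
By (1) and goodness, each run differs from the corresponding entry of $z$ in fewer than $R/8$ places. So $z$ is unique, and Fact C with $\theta=R/8$ recovers it. The circuit computes this candidate $z$, completes it to a witness by linear operations, and runs $V$. It outputs $\Sigma z$ if $V$ accepts, and $\bot$ otherwise. ∎

### 3.2 Earlier Queries Do Not Help

**Lemma 6.** *Consider a feasible adversary with two phases. First it receives an honest key $K$ and makes at most $2^t$ queries to $\mathrm{Dec}_K$. Then it loses the oracle and receives $L_K\omega$ for an independent honest witness. It outputs $\Sigma z$ with negligible probability.*

*Proof.* We modify the experiment in steps, each of which changes the success probability negligibly.

**Step 1: isolate the secret.** Each block of the challenge vector $z$ has no active coordinate with probability at most $e^{-\rho Q}=e^{-k}$. Condition on every block having one, and on $|e|\le4\eta m$.

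Choose a uniformly random active coordinate $J_i$ in each block $i$. By symmetry, the $J_i$ are independent and uniform in their blocks. Let $\iota_J:\mathbb F^k\to\mathbb F^N$ put entry $i$ at position $J_i$, with zeros elsewhere. Write
$$v=\Sigma z,\qquad z'=z-\iota_Jv.$$
The vector $z'$ is determined by $J$ and the entries of $z$ outside $J$. Given these, the entries on $J$ are uniform. Thus $v$ is uniform and independent of $(J,z')$.

**Step 2: restrict the oracle.** Define $\mathrm{Dec}_{K,J}$ like $\mathrm{Dec}_K$, but allow only valid witnesses whose first component has fewer than $t$ nonzero entries on $J$.

In the original experiment, the first phase is independent of $J$. When $T_0$ is good, each query has at most one valid witness, whose first component has weight at most $4k^2$. The probability that $t$ of its nonzero positions lie in $J$ is at most
$$\binom{4k^2}{t}Q^{-t}\le k^{-t}.$$
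So replacing the oracle by $\mathrm{Dec}_{K,J}$ changes the experiment with probability at most $2^tk^{-t}$, plus the probability that $T_0$ is not good. We use the new oracle from now on.

**Step 3: either trapdoor simulates the oracle.** Suppose we know $K$, $J$ and a good $T$ such that, for one $b\in\{0,1\}$,
$$B_b=TA\qquad\text{or}\qquad B_b=TA-\mathrm{Rep}\,\iota_J.$$
Let $(\hat z,\hat e,\hat e_0,\hat e_1)$ be any valid witness of a query $(y,y_0,y_1)$. In the two cases, $y_b-Ty$ equals
$$\mathrm{Rep}\,\hat z+\hat e_b-T\hat e\qquad\text{or}\qquad \mathrm{Rep}(\hat z-\iota_J\Sigma\hat z)+\hat e_b-T\hat e.$$
Either way, a majority vote in each run gives all entries of $\hat z$ outside $J$.

Now try the at most $(kp)^t$ ways to fill $J$ with fewer than $t$ nonzero entries. Complete each to a witness and run $V$. This lists exactly the witnesses allowed by $\mathrm{Dec}_{K,J}$. So we can compute that oracle feasibly on every query, whatever $B_{1-b}$ is.

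**Step 4: puncture both trapdoors.** Define $\xi$ by
$$(1-\eta)^{|e|}(1-\xi)=1-\zeta.$$
Since $\eta|e|\le2^{-11}\le\zeta$, we have $\xi\in[0,1]$. For fixed $e$ and independent $e_b'\sim\chi_\xi^M$, the vector $T_be+e'_b$ has law exactly $\chi_\zeta^M$. Consider three ways to generate $(B_b,e_b)$:

1. $B_b=T_bA$, with independent $e_b\sim\chi_\zeta^M$;
2. $B_b$ uniform, with independent $e_b\sim\chi_\zeta^M$;
3. $B_b=T_bA-\mathrm{Rep}\,\iota_J$ and $e_b=T_be+e_b'$.

For every fixed $(J,z,e)$, Lemma 4 shows that these three are indistinguishable, jointly with $A$.

First move $b=1$ from mode 1 to mode 3. A distinguisher given $(A,B_1,e_1)$ can run the whole experiment: it generates the $b=0$ component itself and answers queries using $T_0$, as in Step 3. Then move $b=0$ from mode 1 to mode 3. This time the distinguisher generates the $b=1$ component in mode 3 and answers queries using $T_1$. In both reductions, the matrix it uses is good except with negligible probability.

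**Step 5: embed LPN.** The challenge now has the form
$$y=Av+e,\qquad y_b=T_by+\mathrm{Rep}\,z'+e'_b\quad(b=0,1).$$
By Steps 1 and 3, the entire experiment can be simulated from $(A,y)$ and the number $|e|$.

Given an LPN challenge $(A,y)$, guess this number and run the simulation. Accept if the adversary's output $\hat v$ satisfies $|y-A\hat v|\le4\eta m$. If the adversary succeeds with probability $\beta$, we accept LPN samples with probability at least $\beta/(m+1)$, up to a negligible term.

For uniform $y$, a suitable $\hat v$ exists with probability at most
$$p^k\cdot 2^{O(\sqrt k\log k)}/p^{2k},$$
which is negligible. Hence $\beta$ is negligible. ∎

### 3.3 From Inverting to Learning

Let $\mu_K$ be the law of $(L_K\omega,r,a)$, where $\omega$ is honest and $(r,a)\in\mathbb F^k\times\mathbb F$ is uniform. This is a linear image of independent symbols. Define
$$f_K(c,r,a)=1\iff \mathrm{Dec}_K(c)\ne\bot\ \text{ and }\ \langle r,\mathrm{Dec}_K(c)\rangle=a.$$
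By Lemma 5, $f_K$ has fixed-depth, polynomial-size $\mathsf{AC}^0[p]$ circuits for all but a negligible fraction of honest keys.

**Lemma 7.** *For large $k$, no feasible learner that receives an honest key $K$ and makes at most $2^t$ queries to $f_K$ achieves error $1/(100p)$ over $\mu_K$ with probability at least $1/2$.*

*Proof.* Run the learner as the first phase of an adversary, answering each query through $\mathrm{Dec}_K$. Suppose its hypothesis $h$ has the stated error and $T_0$ is good.

Let $g(c,r)$ be the unique $a$ with $h(c,r,a)=1$, or zero if there is no unique such value. A union bound over $a$, allowing for invalid honest witnesses, gives
$$\Pr[g(L_K\omega,r)\ne\langle r,\Sigma z\rangle]\le1/50.$$
By Markov's inequality, with probability at least $4/5$ over $\omega$, the error over $r$ and the coins of $h$ is at most $1/10$.

For such an $\omega$, let $c=L_K\omega$ and let $u_i$ be the $i$th unit vector. Then $g(c,r+u_i)-g(c,r)=(\Sigma z)_i$ with probability at least $4/5$. A majority of $k$ trials for each $i$ recovers $\Sigma z$, except with negligible probability. The adversary thus succeeds with probability at least $2/5-o(1)$, contradicting Lemma 6. ∎

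## 4 Treewidth Determines Learnability Over Local Sources

We now make the source local.

**Lemma 8.** *Let $L\in\mathbb F^{a\times b}$ with $a\ge2$, and let $\omega\in\mathbb F^b$ have independent entries. Suppose $G$ has the $a\times b$ grid as a minor. There are a $G$-local source $X$, whose seeds include $\omega$, and a linear map $D$, such that $DX=L\omega$. Given $L$ and the minor, the conditional law of $X$ given $\omega$ can be sampled efficiently from $L\omega$ alone.*

*Proof.* First let $G$ be the grid. Set $r_{0j}=\omega_j$ and $u_{i0}=u_{ib}=0$. All other $r_{ij}$ and $u_{ij}$, for $i\in[a]$ and $j\in[b]$, are independent uniform seeds. The $r_{ij}$ sit on vertical edges, except that $r_{0j}$ and $r_{aj}$ are private seeds of the top and bottom vertices. The $u_{ij}$ sit on horizontal edges. Vertex $(i,j)$ outputs
$$x_{ij}=r_{ij}-r_{i-1,j},\qquad x'_{ij}=L_{ij}r_{ij}+u_{ij}-u_{i,j-1}.$$
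Each symbol reads at most three seeds, and each seed enters at most three symbols.

Given $\omega$, the array $x$ is uniform, and $r_{ij}=\omega_j+\sum_{l\le i}x_{lj}$. Given $\omega$ and $x$, the array $x'$ is uniform subject to
$$\sum_jx'_{ij}-\sum_jL_{ij}\sum_{l\le i}x_{lj}=(L\omega)_i\qquad\text{for all } i.$$
The left side defines $D$. Thus $X$ is a uniform solution of $DX=L\omega$.

For general $G$, each grid vertex corresponds to a connected branch set. Put each grid edge's seed on an edge joining the two branch sets, and each private seed on a vertex of its branch set. The output of a grid vertex is a sum of terms, each reading one seed. Assign each term to a vertex of the branch set that sees that seed.

On every edge of a spanning tree of the branch set, place a uniform mask in $\mathbb F^2$. Add it at one endpoint and subtract it at the other. The outputs of the branch set are then uniform, subject to summing to the output of the grid vertex. Vertices outside the branch sets output zero. Both claims follow from the grid case. ∎

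**Proof of Theorem 1 and Theorem 2(2).** Apply Lemma 8 to the linear map defining $\mu_K$, whose dimensions are $\mathrm{poly}(k)$. Take $f_K\circ D$ as the target. Except with negligible probability over $K$, it has fixed depth and size $\mathrm{poly}(n)$.

Suppose a white-box learner for $G$ runs in time at most $2^t/n$. From $K$ we can describe and sample the source. A query to $f_K\circ D$ costs one query to $f_K$. Composing the resulting hypothesis with the conditional sampler of Lemma 8 gives a hypothesis for $f_K$ with the same error over $\mu_K$. Since $n\le2^t$, all of this is feasible, contradicting Lemma 7.

On the square grid we may take $k=n^{\Omega(1)}$, which proves Theorem 1. Every graph of treewidth $w$ has a square grid minor of side $\Omega(w^\delta)$, for an absolute constant $\delta>0$ (Chekuri and Chuzhoy, 2016). So in general we may take $k=w^{\Omega(1)}$, which proves Theorem 2(2). ∎

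For $p=2$, the rates $\rho,\eta,\zeta$ are powers of two. Each seed bit is then an AND of $O(\log n)$ fair coins, so the sampler is in $\mathsf{AC}^0$.

**Proof of Theorem 2(1).** Round the seed probabilities to multiples of $2^{-\ell}$, where $\ell=O(\log(n/\varepsilon))$, changing the source by at most $\varepsilon/3$. Generate each seed from its own $\ell$ coins, assigning an interval of coin strings to each letter. Each output bit of this sampler $S$ reads $O(\ell)$ coins, so it has a DNF of size $\mathrm{poly}(n/\varepsilon)$. Fact A learns $f\circ S$ to error $\varepsilon/3$.

To invert $S$, compute a tree decomposition of $G$ of width $O(w)$ in time $2^{O(w)}\mathrm{poly}(n)$ (Robertson and Seymour, 1995). Given the output, the law of the seeds is proportional to a product of their priors and one constraint per vertex. Replacing each vertex in each bag by the seeds it touches gives a decomposition of these constraints of width $O(w)$.

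Dynamic programming therefore samples the seeds from their conditional law in time $2^{O(w)}\mathrm{poly}(n/\varepsilon)$. Choosing uniform coins in the corresponding intervals gives a distributional inverter, which we implement to accuracy $\varepsilon/3$. Apply Fact B. ∎

## 5 Learning Over an Unknown Low-Rank $\mu$ Reduces to Learning Over $\mathcal U$

Order the children of every node of $\mathcal T$ so that the left child has at least as many leaves as the right. Number the coordinates from left to right. Each node is now an interval of coordinates.

A *predictor* $P$ maps strings of length less than $n$ to $[0,1]$. It defines a distribution $\nu_P$ in which bit $i$ is 1 with conditional probability $P(x_{<i})$. Its loss is
$$\operatorname{loss}(P)=\mathbb E_{x\sim\mu}\sum_{i=1}^n\big(x_i-P(x_{<i})\big)^2\in[0,n].$$
A predictor has *width $N$* if it is given by an explicit layered deterministic automaton, with at most $N$ states per layer and one prediction per state. All predictions in our algorithm will have $O(\log(n/\varepsilon))$ bits.

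**Lemma 9.** *Given a width-$N$ predictor $P$, size-$s$ $\mathsf{AC}^0[p]$ circuits are query-learnable to error $\varepsilon$ over $\nu_P$ in time $\exp(\log^{O(1)}(nNs/\varepsilon))$.*

*Proof.* Record the last bit read in the state. The states $X_0,\dots,X_n$ then form a Markov chain, and the state sequence and the output determine each other.

Use the standard midpoint construction: sample $X_n$, then recursively sample the middle state of each interval given its endpoints. Matrix products give the required conditional laws. Give each of the $n$ steps its own $\ell=O(\log(nN/\varepsilon))$ coins, rounding probabilities without enlarging their support. This changes the distribution by at most $\varepsilon/3$.

Each output bit reads $O(\ell\log n)$ coins, so it has a DNF of size $2^{O(\ell\log n)}$. An output determines all the states, so its preimage is an explicit product of intervals, which we can sample. Apply Facts A and B. ∎

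The next lemma is the only place where rank is used.

**Lemma 10.** *Suppose $\mu$ has $\mathcal T$-rank at most $W$. Given samples from $\mu$, evaluation access to any predictor $P$, and $\beta\in(0,1)$, we can find a predictor $P'$ of width $N=(n/\beta)^{O(W\log n)}$ with*
$$\operatorname{loss}(P')\le\operatorname{loss}(P)+\beta.$$
*Every value of $P'$ is a value of $P$. The time is $\mathrm{poly}(N)\log(1/\delta)$ for failure probability $\delta$.*

*Proof.* Put $\theta=\beta/(8n^2)$ and $H=(1+1/\theta)^W$. Working upward, we give each node $u$ a set $R_u$ of at most $H$ representative assignments to its interval, and a map $\pi_u$ from all assignments to $R_u$. Leaves use the identity map and count as already processed.

At any stage, *rewrite* a prefix by applying $\pi_u$ at every maximal processed node contained in it. The current predictor applies $P$ to the rewritten prefix. Initially this is $P$ itself.

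Let $u$ have processed children $u_0,u_1$. Put $C=R_{u_0}\times R_{u_1}$ and $c(x_u)=(\pi_{u_0}(x_{u_0}),\pi_{u_1}(x_{u_1}))$. We will set $\pi_u=g\circ c$ for a table $g:C\to R_u\subseteq C$. This affects only predictions made after the interval $u$ ends.

Let $\Phi(c',x_{-u})\in[0,n]$ be the total squared error of those predictions when $u$ is rewritten as $c'$. It does not depend on $x_u$, because the other rewritten intervals are disjoint from $u$. For $c$ of positive probability, define
$$F[c,c']=\mathbb E\big[\Phi(c',x_{-u})\mid c(x_u)=c\big].$$
This matrix is obtained from $\mu(x_u,x_{-u})$ by left and right multiplication, so its rank is at most $W$. Using the table $g$ changes the loss by exactly
$$\sum_c\Pr[c]\,\big(F[c,g(c)]-F[c,c]\big). \tag{2}$$

Draw $\mathrm{poly}(|C|/\theta)\log(n/\delta)$ fresh samples. Call a row *heavy* if its empirical frequency is at least $\theta/|C|$. With probability at least $1-\delta/n$, the other rows have total probability at most $2\theta$, and all entries in heavy rows are estimated to within $\theta n$.

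Compare columns in the maximum norm over heavy rows. Let $R_u$ be a maximal set of columns whose estimates are pairwise more than $4\theta n$ apart. Let $g$ send each column to a member of $R_u$ within that distance.

The true columns in $R_u$ are pairwise more than $2\theta n$ apart. They lie in a ball of radius $n$ in a space of dimension at most $W$. Comparing volumes gives $|R_u|\le H$. Each true column is within $6\theta n$ of its representative, so (2) is at most $6\theta n+2\theta n=8\theta n$. Over all nodes, the loss increases by at most $8\theta n^2=\beta$.

Finally, the maximal nodes inside the prefix $x_{<i}$ are the left siblings along the path to leaf $i$. There are at most $\log_2n$ of them, since each right turn at least halves the number of leaves. Take the rewritten prefix as the state. There are at most $H^{\log_2n}$ states per layer, and the tables $g$ determine the next state from the current state and the next bit. Evaluating $P$ at each state gives $P'$ explicitly. ∎

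**Lemma 11.** *Let $E$ be a randomized Boolean test with $\mathbb E_\mu E-\mathbb E_{\nu_P}E\ge\gamma$, and let $0<\lambda\le\gamma/n$. For a prefix $a$ and a coin string $r$, complete $a1$ and $a0$ using $P$, and let $\partial_r(a)\in\{-1,0,1\}$ be the value of $E$ on the first completion minus its value on the second. Let $P_r$ be $P+\lambda\partial_r$, clipped to $[0,1]$. Then*
$$\mathbb E_r\operatorname{loss}(P_r)\le\operatorname{loss}(P)-\lambda\gamma.$$

*Proof.* Let $\phi(a)$ be the probability that $E$ accepts a completion of $a$. Then $\mathbb E_r\partial_r(a)=\phi(a1)-\phi(a0)$. For a bit $b$,
$$\phi(ab)-\phi(a)=(b-P(a))\,\big(\phi(a1)-\phi(a0)\big).$$
Telescoping along $x\sim\mu$ gives
$$\mathbb E_{x,r}\sum_i(x_i-P(x_{<i}))\,\partial_r(x_{<i})=\mathbb E_\mu E-\mathbb E_{\nu_P}E\ge\gamma.$$
Clipping cannot increase squared error. Expanding the square, the expected loss changes by at most $-2\lambda\gamma+n\lambda^2\le-\lambda\gamma$. ∎

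**Proof of Theorem 3.** Let $\gamma=\varepsilon/2$, choose a power of two $\lambda\in[\gamma/(2n),\gamma/n]$, and put $\kappa=\lambda\gamma$. Start with $P\equiv1/2$ and repeat the following steps.

1. Use Lemma 9 to learn $h$ with error at most $\varepsilon/4$ over $\nu_P$.
2. Estimate the error of $h$ over $\mu$ to within $\varepsilon/8$. If the estimate is at most $7\varepsilon/8$, output $h$.
3. Otherwise the true error is at least $3\varepsilon/4$. So Lemma 11 applies to the test $E(x)=[h(x)\ne f(x)]$, which costs one membership query. Since losses lie in $[0,n]$, a random $r$ lowers the loss by at least $3\kappa/4$ with probability at least $\kappa/(4n)$. Try polynomially many $r$, estimate their losses to within $\kappa/8$, and keep the best. It lowers the loss by at least $\kappa/2$.
4. Apply Lemma 10 to this $P_r$ with $\beta=\kappa/4$, and call the result $P$.

Each full round lowers the loss by at least $\kappa/4$, so there are $O(n^2/\varepsilon^2)$ rounds. Amplify each step so that all of them succeed together with probability at least $2/3$.

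Predictions remain multiples of $\lambda$. At the start of every round, $P$ is an explicit automaton of width $(n/\varepsilon)^{O(W\log n)}$, so the costs do not compound. Lemmas 9 and 10 give the stated running time. The output makes no oracle calls and has error at most $\varepsilon$. ∎

It remains to check the two examples from the introduction. For a hidden Markov model with $W$ states, use the tree whose internal nodes are prefixes. Conditioning on the hidden state makes the two sides of each cut independent, so the rank is at most $W$.

For a $G$-local source, compute a binary tree decomposition of width $O(w)$ in which each vertex has its own leaf bag. Attach that vertex's output bits there. Every edge of $G$ crossing a cut of the decomposition has an endpoint in the bag at that cut, so $O(w)$ edges cross. Conditioning on their seeds makes the two sides independent. Nodes inside a single vertex's output have constant rank. Hence $W=2^{O(w+1)}$, and Theorem 3 gives quasipolynomial time whenever $w=O(\log\log n)$.

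## 6 Conclusions & Future Directions

Under LPN, the passage from natural properties to learning over all samplable distributions does not carry over from general circuits to $\mathsf{AC}^0[p]$, when the sampler is an input. For local sources on bounded-degree graphs, indirect learning already achieves quasipolynomial time on every graph family where any method can.

Two gaps remain. First, our hard source depends on a public key. We do not exhibit a single uniformly samplable ensemble that is hard, and we do not rule out learners whose advice depends on the source. Second, Theorem 3 is exponential in a power of the rank. Is $\mathsf{AC}^0[p]$ learnable in quasipolynomial time over unknown hidden Markov models with polynomially many states?
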